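# A Joint Scaling Law in Width and Training Time for Two-Layer Networks with Power-Law Data Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical scaling laws relate the error of a network to its size and its training time simultaneously. For inputs with a power-law covariance spectrum, such laws have been derived for models that are linear in their trained parameters. We prove one for a non-linear network whose hidden layer is trained. Student and teacher are soft committee machines with error-function activation and independent bounded weights, and the covariance eigenvalues decay as $k^{-(1+\beta)}$. For a student with $K$ hidden units and a polynomially wider teacher, gradient flow from a random initialization has generalization error
$$\epsilon_g(t)=K^{o(1)}\big(t^{-\beta/(1+\beta)}+K^{-\beta}\big)\qquad\text{at all times } t\ge1 .$$
The width exponent is optimal among all two-layer networks, whatever their weights and activation functions. The time law also holds when student and teacher have equal width, for $t$ up to $K^{1+\beta-\varepsilon}$, and it appears before any hidden unit specializes. The proof controls the non-convex dynamics by a cavity argument, down to the smallest width at which the given error is attainable.

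## 1 Introduction

The test error of large networks is well described by a sum of power laws, one in the model size and one in the amount of training (Kaplan et al., 2020; Hoffmann et al., 2022). The two terms together determine how a training budget should be divided. A widely studied explanation traces both exponents to the spectrum of the data.

Worschech & Rosenow (2024) examined this explanation in the soft committee machine, with covariance eigenvalues proportional to $k^{-(1+\beta)}$. For linear activation they derived the exponent $\beta/(1+\beta)$ in time and the exponent $\beta$ in the number of trainable input directions. For the error function they linearized the dynamics around the specialized solution and observed the same time exponent in simulations. Their work leaves open how the error of the non-linear network depends on its number of hidden units, and whether a power law can be established along a trajectory that starts from random weights.

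**Scope of Study.** We answer both questions for wide committee machines. Only the input-to-hidden weights are trained, so the problem is non-convex. We study the small learning rate limit of one-pass stochastic gradient descent (SGD), which is the limit used for the non-linear analysis of Worschech & Rosenow. We depart from their model in the choice of weights. The teacher and the initial student are drawn from one bounded distribution, for example a uniform or truncated Gaussian one. Their weights are Gaussian, and their initial student is small.

**Width vs. Time.** By time $t$ the student has resolved about $j=t^{1/(1+\beta)}$ directions in function space, and its error is about $j^{-\beta}$. How many hidden units does this take? The weights travel a squared distance of about $j$. A direct linearization therefore has a remainder bounded by $j/\sqrt K$, and keeping this below the residual requires $K\ge j^{2+\beta}$. We show that $K\ge j^{1+\varepsilon}$ suffices, and that no two-layer network can manage with $K\le j^{1-\varepsilon}$.

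Our **contributions** are:

- We prove that training from random weights reaches the error $K^{o(1)}(t^{-\beta/(1+\beta)}+K^{-\beta})$, for every teacher width and input dimension. No assumption is made on the trajectory.
- We prove a matching lower bound in time. In the realizable case $K=M$, it shows that the power law sets in without specialization.
- We prove that no sum of $K$ ridge functions approximates a polynomially wider teacher with an exponent better than $\beta$.
- We deduce the joint law and the optimal division of a training budget, and we transfer the time law to SGD with a polynomially small learning rate.

## 2 Related work

**Scaling Laws from Power-Law Data.** Joint laws in model size and data or time are known for linear and random feature models (Maloney et al., 2022; Bahri et al., 2024; Bordelon et al., 2024; Paquette et al., 2024; Lin et al., 2024). Our exponents agree with theirs for an isotropic teacher. Wortsman & Loureiro (2025) and Paquette et al. (2026) show that polynomial kernels and polynomial random features inherit the exponent of the data. The latter list non-polynomial activations and the test error among their open questions. Braun et al. (2025) analyze gradient flow for one quadratic unit on power-law data, where no width law arises.

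**Scaling Laws with Trained Hidden Weights.** Ren et al. (2025), Ben Arous et al. (2025), Girardin et al. (2026) and Nguyen & Barbier (2026) obtain laws that involve the width by placing a power law in the coefficients of the teacher. Here all teacher units have the same output weight, and both exponents come from the inputs. Bordelon et al. (2025) study the effect of feature learning on the exponents in a solvable model, using dynamical mean field theory. We know of no earlier proof of a joint law for a non-polynomial network with trained hidden weights on power-law inputs.

**Methods.** Comparison with the tangent kernel at initialization goes back to Jacot et al. (2018) and Chizat et al. (2019). Nitanda & Suzuki (2021) and Nguyen & Mücke (2024) derive rates in this regime under source and capacity assumptions. We measure features by their ridge leverage, following Bach (2017). Leave-one-out control of a gradient trajectory was developed for phase retrieval by Chen et al. (2019), and we apply it to hidden units. Lemma 1 is a weighted summability estimate in the style of Bachmayr et al. (2017). The use of sign patterns to bound approximation by ridge functions is due to Maiorov (1999).

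## 3 Setup

**Dataset.** An input $\xi\in\mathbb R^N$ has coordinates $\xi_k=\sqrt{\lambda_k}\,z_k$, where the $z_k$ are independent standard Gaussians and
$$\lambda_k=\lambda_+k^{-(1+\beta)},\qquad \sum_{k=1}^N\lambda_k=1,\qquad \beta>0 .$$
Thus we work in the eigenbasis of $\Sigma=\operatorname{diag}(\lambda_k)$, and the usual factor $N^{-1/2}$ is absorbed into $\xi$. We write $\mathcal H$ for the $L^2$ space of the input distribution, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Euclidean and Frobenius norms are written $|\cdot|$.

**Student-Teacher Setup.** Let $g(x)=\operatorname{erf}(x/\sqrt2)$ and $g_b(\xi)=g(b\cdot\xi)$. The teacher, the student and the generalization error are
$$\zeta=\frac1{\sqrt M}\sum_{n=1}^Mg_{B_n},\qquad \sigma_J=\frac1{\sqrt K}\sum_{i=1}^Kg_{J_i},\qquad \epsilon_g=\tfrac12\|\sigma_J-\zeta\|^2 .$$
Fix an even probability density $\nu$ supported on an interval $[-a,a]$ and bounded there above and below by positive constants. The vectors $B_n$ and $J_i(0)$ are independent with law $\mu=\nu^{\otimes N}$.

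**Dynamical Equations.** One-pass SGD takes a step of size $\eta$ on the squared loss of each fresh example. After $p$ examples the elapsed time is $t=\eta p$. As $\eta\to0$ the weights follow $\dot J=-\nabla_J\epsilon_g$. Put $r=\sigma_J-\zeta$, and for $f\in\mathcal H$ put $F_f(b)=\langle f,g_b\rangle$. Then
$$\dot J_i=-K^{-1/2}\nabla F_r(J_i),\qquad \dot r=-\Theta_Jr,\qquad \langle f,\Theta_Jh\rangle=\frac1K\sum_i\nabla F_f(J_i)\cdot\nabla F_h(J_i).\tag{1}$$
The tangent kernel $\Theta_J$ is positive semidefinite with norm at most 1. The flow exists for all times, and $\epsilon_g$ is non-increasing.

**Conventions.** Constants $c,C>0$ may depend on $\beta$, $\nu$ and any parameter described as fixed, but not on $K,M,N$. Throughout, $K$ is large. "With high probability" means with probability tending to one as $K\to\infty$, uniformly in the allowed values of $M$ and $N$.

## 4 The scaling law

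### 4.1 Scaling with time

**Theorem 1.** *Fix $\varepsilon,\theta\in(0,1)$. For any $M$ and $N$, the following hold with high probability.*

*(a) For all $t\ge1$,*
$$\epsilon_g(t)\le K^{\varepsilon}\big(t^{-\beta/(1+\beta)}+K^{-\beta}\big).$$

*(b) If $N\ge K^\theta$, then for all $1\le t\le K^{1+\beta-\varepsilon}$,*
$$\epsilon_g(t)\ge K^{-\varepsilon}\,t^{-\beta/(1+\beta)}.$$

*(c) For $t\le K^{1+\beta-\varepsilon}$, we have $\max_i|J_i(t)-J_i(0)|\le K^{-c}$.*

Take $K=M$. Parts (a) and (b) exclude any plateau that lasts for a factor $K^c$ in time between $t=1$ and $t=K^{1+\beta-\varepsilon}$. By part (c), no unit has specialized during this period. The power law of a wide committee machine therefore appears long before the specialized phase studied by Worschech & Rosenow.

For a linear network the power law ends at $t\approx N^{1+\beta}$. Part (b) shows that in the non-linear network it continues to $t\approx K^{1+\beta}$, even if $N$ is only a small power of $K$. This is a dynamical counterpart of the extension of spectra by non-linear features described by Maloney et al. (2022).

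The proof has three steps.

1. To accuracy $K^{-2-\beta}$, the map $b\mapsto g_b$ is a polynomial from a class on which all moments are comparable up to $K^{o(1)}$ (Appendix A).
2. Hence $j^{1+\varepsilon}$ random units capture the $j$ leading directions of the tangent kernel. They continue to do so while each of them moves little (Appendix B).
3. The squared distance $j$ travelled by the weights is shared among the units, so that each contributes at most $K^{o(1)}j/K$. To show this we compare the flow with the flow from which one unit has been removed (Appendix C).

### 4.2 Scaling with width

**Theorem 2.** *Fix $\varepsilon,\theta\in(0,1)$, and let $N\ge K^\theta$ and $M\ge K^{1+\theta}$. With high probability over the teacher,*
$$\tfrac12\Big\|\zeta-\sum_{i=1}^Kf_i(W_i\cdot\xi)\Big\|^2\ge K^{-\beta-\varepsilon}$$
*for all vectors $W_i\in\mathbb R^N$ and all functions $f_i$ with $f_i(W_i\cdot\xi)\in\mathcal H$.*

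The vectors and functions may be chosen with full knowledge of the teacher. The bound thus covers biases, trained output weights and any amount of feature learning.

The obstruction lies in the Hermite components of high order $q$. On $qm$ input directions, the teacher has $m^q$ uncorrelated coefficients of variance about $m^{-q(1+\beta)}$. The student fits them with a tensor of rank $K$, which has only $Kqm$ parameters. Once $m^{q-1}$ is well above $K$, an error of order $m^{-q\beta}$ remains. Large $q$ gives the exponent $\beta$ (Appendix D).

### 4.3 The joint law

**Corollary 3.** *Fix $\varepsilon,\theta\in(0,1)$, and let $N\ge K^\theta$ and $M\ge K^{1+\theta}$. With high probability, for all $t\ge1$,*
$$K^{-\varepsilon}\le\frac{\epsilon_g(t)}{t^{-\beta/(1+\beta)}+K^{-\beta}}\le K^{\varepsilon}.$$

*Proof.* Apply Theorems 1 and 2 with $\varepsilon/3$. For $t\le K^{1+\beta-\varepsilon/3}$, the first term of the denominator dominates and Theorem 1(b) applies. For larger $t$, the denominator is at most $2K^{-\beta+\varepsilon/3}$ and Theorem 2 applies. ∎

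The corollary includes the late times at which units may move far. Whatever happens then changes the error by at most a factor $K^{o(1)}$. At a fixed budget $Kt$, the denominator is smallest for $t\asymp K^{1+\beta}$. This gives the optimal width $(Kt)^{1/(2+\beta)}$ and the error $(Kt)^{-\beta/(2+\beta)+o(1)}$.

**Corollary 4.** *Let $\eta\le K^{-7-3\beta}$. With high probability, the bounds of Theorem 1(a) and (b) hold for one-pass SGD at all times $t=\eta p$ in $[1,K^{1+\beta-\varepsilon}]$.*

In particular, polynomially many SGD steps on the hidden layer attain the best width exponent available to any two-layer network. We have not optimized the condition on $\eta$.

## 5 Conclusion

A committee machine trained on power-law data follows a scaling law in width and time, and both exponents are determined by the spectrum. For a wider teacher, training reaches the optimal width exponent just as the units can begin to move appreciably. Feature learning can then improve the error only by a subpolynomial factor.

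The result has three limitations. It identifies exponents but not prefactors. It needs a small learning rate, so it does not give the optimal number of examples. Finally, Lemma 2 uses bounded weights and the proof uses an initial student of the same scale as the teacher. We do not prove the law for untruncated Gaussian weights or for a small initialization.

## A Features of a random unit

We use two properties of the activation:
$$|g^{(n)}(x)|\le\sqrt{n!},\qquad \mathbb E\,g^{(n)}(b\cdot\xi)=g^{(n)}(0)\,(1+b^\top\Sigma b)^{-n/2}.\tag{2}$$
The first follows from Cramér's bound $|\mathrm{He}_n(x)|\le\sqrt{n!}\,e^{x^2/4}$. The second follows by differentiating $\mathbb E\,g(x+b\cdot\xi)=g(x/\sqrt{1+b^\top\Sigma b})$. Moreover, $g^{(n)}(0)\ne0$ for odd $n$.

### A.1 Effective dimension

Let $\mathcal C=\mathbb E_{b\sim\mu}\,g_b\otimes g_b$, an operator on $\mathcal H$ of trace at most 1. Put $d(\rho)=\operatorname{tr}\mathcal C(\mathcal C+\rho)^{-1}$.

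**Lemma 1.** *For each fixed $\beta_1\in(0,\beta)$ and all $\rho\in(0,1]$, we have $d(\rho)\le C\rho^{-1/(1+\beta_1)}$.*

*Proof.* Let $h_{\mathbf n}(z)$ be the orthonormal Hermite basis, and put $u=\Sigma^{1/2}b/\sqrt{1+b^\top\Sigma b}$. Gaussian integration by parts and (2) give
$$\langle g_b,h_{\mathbf n}\rangle^2\le\frac{|\mathbf n|!}{\mathbf n!}\,u^{2\mathbf n}.$$
Fix $\beta_2\in(\beta_1,\beta)$ and set $\omega_k=1+c_0k^{\beta_2}$. If $c_0$ is small, then for all $b\in[-a,a]^N$,
$$\sum_ku_k^2\omega_k\le\frac{a^2}{1+a^2}+c_0a^2\sum_kk^{\beta_2-1-\beta}\le1-c .$$
The multinomial theorem now gives $\sum_{\mathbf n}\langle g_b,h_{\mathbf n}\rangle^2\omega^{\mathbf n}\le C$.

The number of multi-indices with $\omega^{\mathbf n}\le X$ is at most
$$X^{1/\beta_1}\prod_k\big(1-\omega_k^{-1/\beta_1}\big)^{-1}\le CX^{1/\beta_1}.$$
The remaining basis functions carry at most $C/X$ of the trace of $\mathcal C$. The diagonal entries of $\mathcal C(\mathcal C+\rho)^{-1}$ are bounded both by 1 and by those of $\mathcal C/\rho$. Hence $d(\rho)\le CX^{1/\beta_1}+C/(X\rho)$. Take $X=\rho^{-\beta_1/(1+\beta_1)}$. ∎

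### A.2 Polynomial approximation

With a sufficiently large constant $C_0$, set
$$m_0=\lceil\sqrt{\log K}\rceil,\quad d_0=\lceil\log^5K\rceil,\quad q_0=\Big\lceil\frac{C_0\log K}{\log\log K}\Big\rceil,\quad G=\log^{16}K .$$
Let $\mathcal P$ be the class of polynomials in $b$ that have degree at most $d_0$ in each of $b_1,\dots,b_{m_0}$ and total degree at most $q_0$ in the other variables. Coefficients may lie in any Hilbert space, and derivatives carry the Hilbert–Schmidt norm. The class is closed under differentiation.

**Lemma 2.**

*(a) For fixed $\ell\ge2$ and all $P\in\mathcal P$, we have $\|P\|_{L^\ell(\mu)}\le K^{o(1)}\|P\|_{L^2(\mu)}$.*

*(b) For all $P\in\mathcal P$, we have $\|\nabla P\|_{L^2(\mu)}\le G\|P\|_{L^2(\mu)}$.*

*(c) There is an $\mathcal H$-valued $\Pi\in\mathcal P$ such that $\|\nabla^l(g_b-\Pi(b))\|\le K^{-2-\beta}$ for $l=0,1,2$ and all $b\in[-a-1,a+1]^N$.*

*Proof.* (a) By Minkowski's inequality it suffices to treat real coefficients. Let $p_n$ be the orthonormal polynomials of $\nu$. Since $\nu$ is bounded below, expansion in Legendre polynomials gives, for $f$ of degree $n$,
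$$\sup_{[-a,a]}|f|\le C(n+1)\|f\|_{L^2(\nu)}.\tag{3}$$
For a constant $c_0$ and a centered random variable $Y$, one has $\|c_0+Y\|_\ell^2\le c_0^2+(\ell-1)\|Y\|_\ell^2$ (Rio, 2009). Together with (3) and Cauchy–Schwarz, this gives
$$\Big\|\sum_nc_np_n\Big\|_\ell^2\le c_0^2+C\sum_{n\ge1}n^4c_n^2 .$$
Apply this one variable at a time, using Minkowski's inequality in $L^{\ell/2}$. For $P=\sum c_{\mathbf n}p_{\mathbf n}$ we obtain
$$\|P\|_\ell^2\le\sum_{\mathbf n}c_{\mathbf n}^2\prod_{k:\,n_k\ge1}Cn_k^4 .$$
The multi-indices allowed in $\mathcal P$ form a downward closed set, so only they occur in this expansion. For them the product is at most $(Cd_0^4)^{m_0}(16C)^{q_0}=K^{o(1)}$.

(b) Markov's inequality for polynomials and (3) give $\|f'\|_{L^2(\nu)}^2\le Cd_0^6\operatorname{Var}_\nu f$ for $f$ of degree at most $d_0$. Summing over the variables,
$$\|\nabla P\|_2^2\le Cd_0^6\sum_{\mathbf n}\#\{k:n_k\ge1\}\,|c_{\mathbf n}|^2\le Cd_0^6(m_0+q_0)\|P\|_2^2\le G^2\|P\|_2^2 .$$

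(c) Put $x=\sum_{k\le m_0}b_k\xi_k$, $y=\sum_{k>m_0}b_k\xi_k$ and $E=\{|\xi|\le\log K\}$. Define
$$\Pi(b)=\mathbf 1_E\sum_{k=0}^{q_0}\sum_{n=0}^{d_0}g^{(k+n)}(0)\frac{x^ny^k}{n!\,k!}.$$
Each derivative in $b$ contributes a factor of at most $C|\xi|$, and $\mathbb E|\xi|^8\le C$. It therefore suffices to bound, in $L^4$, the partial derivatives in $(x,y)$ of order at most two of the error. There are three contributions.

- The event $E^c$ has probability at most $e^{-c\log^2K}$, and the derivatives of $g$ are bounded.
- Truncating the Taylor series of $g(x+y)$ in $y$ leaves at most $\sqrt{(n+2)!}\,|y|^n/n!$, for some $n$ with $|n-q_0|\le1$. Since $y$ is Gaussian with variance at most $Cm_0^{-\beta}$, this has $L^4$ norm at most $(Cm_0^{-\beta/2})^n$. For large $C_0$ this is below $K^{-3-\beta}$.
- On $E$ we have $|x|\le\log^2K$. Truncating each $g^{(k)}(x)$ in $x$ leaves at most $\sqrt{(n+q_0+4)!}\,(\log K)^{2n}/n!\le(C/\sqrt{\log K})^n$, for some $n$ with $|n-d_0|\le1$. Summation over $k$ multiplies this by $e^{|y|}$, which is bounded in $L^4$.

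The first and third contributions are smaller than every power of $1/K$. ∎

## B Estimates at initialization

Fix $\gamma\in(0,\tfrac12)$. For $1\le j\le K^{1-2\gamma}$, put
$$T=j^{1+\beta},\qquad\rho=1/T,\qquad\kappa=\sqrt{j/K},\qquad\Lambda=K^{\gamma/20}.$$
Thus $\Lambda^{20}\kappa\le1$. Define the mutually dual norms
$$\|f\|_\pm^2=\langle f,(\mathcal C+\rho)^{\pm1}f\rangle .$$
They satisfy $\sqrt\rho\,\|f\|\le\|f\|_+\le\sqrt2\,\|f\|$ and $\|f\|\le\sqrt2\,\|f\|_-$.

The effect of a function $f$ on units near $b$ is measured by the seminorm
$$\Gamma_b(f)=\max_{l\le2}\ \sup_{|b'-b|\le1/G}|\nabla^lF_f(b')| .$$
It does not depend on $j$, and $\Gamma_b(f)\le C\|f\|$. Write $\Gamma_i=\Gamma_{J_i(0)}$ and $\Theta_0=\Theta_{J(0)}$.

Let $r^{(i)}_t$ be the residual of the flow from which unit $i$ is absent. The teacher, the other initial weights and the prefactor $K^{-1/2}$ are unchanged. This trajectory is independent of $J_i(0)$.

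**Lemma 3.** *With high probability, uniformly in $j$, the following hold for all $f\in\mathcal H$ and all $i$:*

- *(B1) $\|r_0\|_-\le\Lambda\sqrt j$;*
- *(B2) $\Gamma_i(f)\le\Lambda\sqrt j\,\|f\|_+$;*
- *(B3) $K^{-1}\sum_n\Gamma_n(f)^2\le\Lambda^2\|f\|_+^2$;*
- *(B4) $\Theta_0+\rho\succeq c\,(\mathcal C+\rho)$;*
- *(B5) $\Gamma_i(r^{(i)}_t)\le\Lambda\|r^{(i)}_t\|_+$ for all $t\le T$.*

Uniformity refers to the probability for each given $j$. We will use only boundedly many values of $j$.

We need the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1), in the following form. Let $Q_1,\dots,Q_n$ be independent copies of a positive semidefinite matrix $Q$ of any size. Suppose that $\operatorname{tr}Q\le R_0\le n$ and $\|\mathbb EQ\|\le u$, where $u\ge1$. Then, with probability at least $1-1/n$,
$$\Big\|\frac1n\sum_iQ_i-\mathbb EQ\Big\|\le C\Big(\sqrt{\frac{uR_0\log n}{n}}+\frac{R_0\log n}{n}\Big).\tag{4}$$
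To obtain this form, use the variance bound $(R_0/n)(\mathbb EQ+u\,ee^\top)$ with any unit vector $e$. Its intrinsic dimension is at most $R_0+1$.

*Proof of Lemma 3.* Since $g$ is odd and $\mu$ is symmetric, $\mathbb E_\mu g_b=0$. Hence $\mathbb E\|r_0\|_-^2=2d(\rho)$, which is at most $K^{o(1)}j$ by Lemma 1. Markov's inequality gives (B1).

*A quadratic majorant.* Put $P_f(b)=\langle f,\Pi(b)\rangle$. Since $\rho\ge K^{-1-\beta}$, Lemma 2(c) gives
$$|\nabla^l(F_f-P_f)(b)|\le K^{-1}\|f\|_+\quad(l\le2),\qquad\|g_b-\Pi(b)\|_-\le K^{-1}.\tag{5}$$
Define
$$Y_b(f)^2=\sum_{l\ge0}(2G)^{-2l}|\nabla^lP_f(b)|^2 .$$
For $|b'-b|\le1/G$, Taylor's formula gives $|\nabla^lP_f(b')|\le e^2(2G)^lY_b(f)$. So for $b\in[-a,a]^N$,
$$\Gamma_b(f)\le CG^2Y_b(f)+K^{-1}\|f\|_+ .\tag{6}$$
Now $Y_b(f)$ is the norm of a vector-valued polynomial in $\mathcal P$, and $\|F_f\|_{L^2(\mu)}^2=\langle f,\mathcal Cf\rangle$. Lemma 2(b) and (5) give $\mathbb EY_b(f)^2\le C\|f\|_+^2$. By Lemma 2(a) and (6), for each fixed $\ell$,
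$$\|\Gamma_b(f)\|_{L^\ell(\mu)}\le K^{o(1)}\|f\|_+ .\tag{7}$$

*Proof of (B2) and (B3).* Write $Y_b(f)^2=\langle\tilde f,Q_b\tilde f\rangle$ with $\tilde f=(\mathcal C+\rho)^{1/2}f$. The operators $Q_b$ are positive semidefinite, act on a common finite-dimensional subspace, and satisfy $\|\mathbb EQ_b\|\le C$. The trace of $Q_b$ is the squared norm of the polynomial
$$\big((2G)^{-l}(\mathcal C+\rho)^{-1/2}\nabla^l\Pi(b)\big)_{l\ge0}.$$
By Lemma 2(b) and (5), its mean is at most $C\,\mathbb E\|\Pi(b)\|_-^2\le C(d(\rho)+1)\le K^{o(1)}j$. By Lemma 2(a), each fixed $L^\ell$ norm of the trace obeys the same bound.

Consequently, both the probability of $\{\operatorname{tr}Q_b>\Lambda j\}$ and the expected trace on this event are smaller than every power of $1/K$. With high probability, no initial unit lies in this event. Together with (6), this proves (B2). Applying (4) to $Q_b\mathbf 1\{\operatorname{tr}Q_b\le\Lambda j\}$ gives $\|K^{-1}\sum_iQ_{J_i(0)}\|\le C$. With (6), this proves (B3).

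*Proof of (B4).* The quadratic form $|\nabla P_f(b)|^2$ is at most $4G^2Y_b(f)^2$. Apply (4) to it with the same truncation, and use (5). Since $\Lambda j\le K^{1-\gamma}$, we obtain, uniformly in $f$,
$$\langle f,\Theta_0f\rangle\ge\mathbb E_\mu|\nabla F_f|^2-o(1)\|f\|_+^2 .$$
The density $\nu$ satisfies a Poincaré inequality, and by tensorization $\mu$ satisfies one with the same constant. The function $F_f$ is odd, so $\mathbb E_\mu|\nabla F_f|^2\ge c\langle f,\mathcal Cf\rangle$. Adding $\rho\|f\|^2$ proves (B4).

*Proof of (B5).* Consider the times in $[0,T]$ that are multiples of $K^{-2-\beta}$. There are polynomially many of them. By independence, (7) with large $\ell$, and a union bound, (B5) holds with constant $\Lambda/2$ at all these times and for all $i$.

We have $\|\dot r^{(i)}\|\le\|r^{(i)}\|$, and the latter is non-increasing. So between a grid time $s$ and the next one, $r^{(i)}$ changes in $\mathcal H$ by at most $K^{-1}\|r_s^{(i)}\|_+$. Both $\Gamma_i$ and $\|\cdot\|_+$ are bounded by $C\|\cdot\|$, and (B5) follows. ∎

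## C Dynamics

**Proposition 4.** *On the event of Lemma 3, for all $t\le T$ and all $i$,*
$$\|r_t\|_+\le\frac{C\Lambda\sqrt j}{1+t},\qquad\Gamma_i(r_t)\le\frac{\Lambda^3\sqrt j}{1+t},\qquad|J_i(t)-J_i(0)|\le\Lambda^4\kappa .$$
*In particular, $\epsilon_g(T)\le C\Lambda^2j^{-\beta}$.*

The last claim follows from the first, since $\|r_T\|^2\le T\|r_T\|_+^2$. We prove the three bounds in the next four subsections.

### C.1 Linear estimates

For $0\le w\le1$ and $s\le T$, we have $(w+\rho)e^{-sw}\le C/(1+s)$. By (B4) and the spectral theorem,
$$\|e^{-s\Theta_0}h\|_+\le C\|h\|_-/(1+s).$$
On a given interval $[0,\tau]\subset[0,T]$, write $[x]=\sup_{t\le\tau}(1+t)\|x_t\|_+$. Suppose that $\dot x=-\Theta_0x+h$. Duhamel's formula and the identity
$$\int_0^t\frac{ds}{(1+t-s)(1+s)}=\frac{2\log(1+t)}{2+t}$$
give
$$[x]\le C\|x_0\|_-+C\log K\,\sup_{t\le\tau}(1+t)\|h_t\|_- .\tag{8}$$

Let $\mathsf k(b)$ be the contribution to the tangent kernel of a unit at $b$, so that $\Theta_J=\sum_n\mathsf k(J_n)$. If $b$ and $b'$ are within $1/G$ of $J_n(0)$, then
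$$|\langle f,\mathsf k(b)h\rangle|\le\frac{\Gamma_n(f)\Gamma_n(h)}K,\qquad|\langle f,(\mathsf k(b)-\mathsf k(b'))h\rangle|\le\frac{2|b-b'|\,\Gamma_n(f)\Gamma_n(h)}K .$$
Now let $J$ and $J'$ have all their units within $1/G$ of the initial ones. Duality, (B2), (B3) and Cauchy–Schwarz give the following bounds, in which the sums may run over any subset of the units:
$$\|\mathsf k(J_i)h\|_-\le\Lambda\kappa K^{-1/2}\,\Gamma_i(h)\le\Lambda^2\kappa^2\|h\|_+,\tag{9}$$
$$\Big\|\sum_n(\mathsf k(J_n)-\mathsf k(J_n'))h\Big\|_-\le2\Lambda^2\max_n|J_n-J_n'|\;\|h\|_+,\tag{10}$$
$$\Big\|\sum_n(\mathsf k(J_n)-\mathsf k(J_n'))h\Big\|_-\le2\Lambda K^{-1/2}\,|J-J'|\max_n\Gamma_n(h).\tag{11}$$

### C.2 The residual

Let $\tau\le T$ be the largest time such that
$$(1+t)\max_i\Gamma_i(r_t)\le\Lambda^3\sqrt j\qquad\text{for all }t\le\tau.\tag{12}$$
By (B1), $\Gamma_i(r_0)\le C\|r_0\|_-\le C\Lambda\sqrt j$. Hence $\tau>0$ by continuity.

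While unit $i$ is within $1/G$ of its starting point, (1) and (12) give $|\dot J_i|\le\Lambda^3\kappa/(1+t)$. Therefore, on $[0,\tau]$,
$$|J_i(t)-J_i(0)|\le\Lambda^4\kappa\ll1/G .$$
Write $\dot r=-\Theta_0r-(\Theta_J-\Theta_0)r$. By (8), (10) and (B1),
$$[r]\le C\Lambda\sqrt j+C\Lambda^6\kappa\log K\,[r].$$
Since $\Lambda^{20}\kappa\le1$, the last term can be absorbed, and
$$[r]\le C\Lambda\sqrt j.\tag{13}$$

### C.3 Removing one unit

Fix $i$. Let $J'_n$, for $n\ne i$, be the weights of the flow without unit $i$, and let $\Theta'$ be its tangent kernel. Put
$$x=r-r^{(i)},\qquad U=(J_n-J_n')_{n\ne i}.$$
We work up to time $\tau$ or the first time at which $|U|=\Lambda^4\kappa$, whichever comes first. On this interval every $J_n'$ is within $2\Lambda^4\kappa$ of $J_n(0)$.

Subtracting the equations for the two residuals gives
$$\dot x=-\Theta_0x-(\Theta'-\Theta_0)x-(\Theta_J-\Theta')r .$$
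We bound the initial value and the two forcing terms.

- We have $x_0=K^{-1/2}g_{J_i(0)}$. Since $|F_f(J_i(0))|\le\Gamma_i(f)$, (B2) and duality give $\|x_0\|_-\le\Lambda\kappa$.
- By (10) for the units $n\neq i$ and (9) for unit $i$, we have $\|(\Theta'-\Theta_0)x\|_-\le5\Lambda^6\kappa\|x\|_+$.
- By (11), (9) and (12),
$$\|(\Theta_J-\Theta')r\|_-\le(2\Lambda|U|+\Lambda\kappa)\,K^{-1/2}\max_n\Gamma_n(r)\le\frac{3\Lambda^8\kappa^2}{1+t}.$$

Inserting these bounds into (8) gives $[x]\le C\Lambda\kappa+C\log K\,(\Lambda^6\kappa[x]+\Lambda^8\kappa^2)$. Hence
$$[x]\le C\Lambda\kappa.\tag{14}$$

For the weights, (1) gives
$$\dot U_n=-K^{-1/2}\big(\nabla F_x(J_n')+\nabla F_r(J_n)-\nabla F_r(J_n')\big).$$
By (B3), (12) and (14),
$$|\dot U|\le\Lambda\|x\|_++K^{-1/2}\max_n\Gamma_n(r)\,|U|\le\frac{C\Lambda^2\kappa+\Lambda^7\kappa^2}{1+t}.$$
Since $U_0=0$, it follows that $|U|\le C\Lambda^2\kappa\log K<\Lambda^4\kappa$. The threshold for $|U|$ is never reached, so (14) holds on all of $[0,\tau]$.

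### C.4 Closing the argument

Write $r=r^{(i)}+x$. Apply (B5) to the first term and (B2) to the second. By (13) and (14), for $t\le\tau$,
$$(1+t)\Gamma_i(r_t)\le\Lambda([r]+[x])+\Lambda\sqrt j\,[x]\le C\Lambda^2\sqrt j .$$
This holds for every $i$ and is strictly stronger than (12). By continuity, $\tau=T$. This proves Proposition 4. ∎

## D Lower bounds

### D.1 A tensor of Hermite coefficients

Fix an odd integer $q\ge3$. Let $m$ satisfy $qm\le N$, and put $R=m^q$. Split $\{1,\dots,qm\}$ into $q$ blocks $I_1,\dots,I_q$ of size $m$. For $f\in\mathcal H$, define $\mathsf T(f)\in\mathbb R^R$ by
$$\mathsf T(f)_{k_1\dots k_q}=\frac{\langle f,z_{k_1}\cdots z_{k_q}\rangle}{\sqrt{\lambda_{k_1}\cdots\lambda_{k_q}}},\qquad k_l\in I_l .$$
The products $z_{k_1}\cdots z_{k_q}$ are orthonormal. Hence
$$\|f\|^2\ge\rho_m|\mathsf T(f)|^2,\qquad\text{where }\rho_m=\lambda_{qm}^q\asymp R^{-(1+\beta)}.\tag{15}$$
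For a unit vector $u$ and distinct indices,
$$\mathbb E[z_{k_1}\cdots z_{k_q}\mid u\cdot z]=u_{k_1}\cdots u_{k_q}\mathrm{He}_q(u\cdot z).$$
So $\mathsf T$ maps every ridge function to a tensor of rank at most one. By (2), for a unit with weights $b$,
$$v(b):=\mathsf T(g_b)=g^{(q)}(0)\,(1+b^\top\Sigma b)^{-q/2}\;b_{I_1}\otimes\cdots\otimes b_{I_q}.$$

Under $\mu$, the vector $v$ is symmetric and $|v|^2\le CR$. Its scalar prefactor is even in each coordinate, and its modulus lies between positive constants. Therefore $S=\mathbb E\,vv^\top$ is diagonal, with entries in $[c,C]$.

Let $X$ be $n^{-1/2}$ times a sum of $n$ independent copies of $v$. Then $\mathbb E|X|^2=\operatorname{tr}S\ge cR$ and
$$\operatorname{Var}|X|^2\le CR^2/n+2\operatorname{tr}S^2\le CR^2/n+CR .$$
By Chebyshev's inequality,
$$|X|^2\ge cR\quad\text{with probability tending to one as }n,R\to\infty.\tag{16}$$

### D.2 Width: proof of Theorem 2

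Choose $q$ so large that
$$\frac q{q-2}<1+\theta,\qquad\frac1{q-2}<\theta,\qquad\frac{\beta q}{q-2}<\beta+\varepsilon .$$
Put $m=\lceil K^{1/(q-2)}\rceil$. Then $qm\le N$ and $Km^2\le R\le CK^{q/(q-2)}$. Let $X=\mathsf T(\zeta)$, and let $\mathcal V$ be the set of tensors of rank at most $K$ and norm one.

We first construct a net of $\mathcal V$. A family of $s\ge n$ real polynomials of degree at most $q$ in $n$ variables takes at most $(8eqs/n)^n$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack & Roy, 1993). The entries of a tensor of rank at most $K$ are polynomials of degree $q$ in $n=Kqm$ variables.

Compare each entry with every point of a grid in $[-1,1]$ that contains the endpoints and has mesh at most $1/(4\sqrt R)$. This takes $s\asymp R^{3/2}\ge n$ polynomials. Two members of $\mathcal V$ with the same sign pattern are within distance $1/4$. So $\mathcal V$ has a $\tfrac14$-net of size at most $\exp(CKm\log m)$.

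By (4), with high probability the matrix $\hat S=M^{-1}\sum_nv(B_n)v(B_n)^\top$ has norm at most $C$. Condition on each $B_n$ up to its sign. This fixes $\hat S$ and leaves the signs independent and uniform. For a unit tensor $L$, Hoeffding's inequality then gives
$$\mathbb P(|\langle X,L\rangle|>w)\le2e^{-w^2/(2\|\hat S\|)}.$$
Take a union bound over the net and use (16). With high probability,
$$\sup_{L\in\mathcal V}|\langle X,L\rangle|\le\tfrac14|X|+C\sqrt{Km\log m}\le\tfrac12|X| .$$
Every tensor of rank at most $K$ is therefore at squared distance at least $\tfrac34|X|^2\ge cR$ from $X$. By (15), every sum of $K$ ridge functions has error at least
$$c\rho_mR\ge cK^{-\beta q/(q-2)}\ge K^{-\beta-\varepsilon}.\qquad∎$$

### D.3 Time

**Proposition 5.** *Fix $\gamma\in(0,\tfrac14)$. Let $N\ge K^\theta$ and $1\le j\le K^{1-4\gamma}$. With high probability, $\epsilon_g(j^{1+\beta})\ge cK^{-\beta\gamma}j^{-\beta}$.*

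*Proof.* Take an odd $q>\max(2,1/\theta)$ and $m=\lceil(jK^\gamma)^{1/q}\rceil$. Then $qm\le N$ and $R\asymp jK^\gamma$.

The tensors $\mathsf T(\sigma_{J(0)})$ and $\mathsf T(\zeta)$ are independent, and their inner product has second moment $\operatorname{tr}S^2\le CR$. Applying (16) to the student gives $|\mathsf T(r_0)|^2\ge cR$ with high probability, for any $M$.

By Proposition 4 at scale $j$, at time $T=j^{1+\beta}$ every unit is within $1/G$ of its starting point, and $|J(T)-J(0)|\le\Lambda^4\sqrt j$.

We also use (B3) at the scale $j'=\rho_m^{-1/(1+\beta)}$. This is allowed, since $j'\asymp R$ and so $j'\le K^{1-2\gamma}$. For a unit tensor $L$, let $f_L\in\mathcal H$ be defined by $\langle f_L,h\rangle=\langle L,\mathsf T(h)\rangle$. Then
$$\rho_m\|f_L\|^2\le1,\qquad\langle f_L,\mathcal Cf_L\rangle=\langle L,SL\rangle\le C .$$
So $\|f_L\|_+\le C$ at scale $j'$. It follows that
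$$|\langle f_L,r_T-r_0\rangle|\le K^{-1/2}\sum_i|J_i(T)-J_i(0)|\,\Gamma_i(f_L)\le C\Lambda^5\sqrt j=o(\sqrt R),$$
uniformly in $L$. Thus $|\mathsf T(r_T)|^2\ge cR$, and (15) gives $\epsilon_g(T)\ge cR^{-\beta}$. ∎

## E All times and finite learning rates

### E.1 Proof of Theorem 1

Choose $\gamma$ such that $1/\gamma$ is an integer and $5(1+\beta)\gamma\le\varepsilon$. Apply Propositions 4 and 5 at the finitely many scales
$$j=1,\ K^\gamma,\ K^{2\gamma},\ \dots,\ K^{1-4\gamma}.$$
The largest corresponding time, $T_*=K^{(1+\beta)(1-4\gamma)}$, exceeds $K^{1+\beta-\varepsilon}$.

For $1\le t\le T_*$, monotonicity of $\epsilon_g$ between consecutive scales gives
$$cK^{-2\beta\gamma}\,t^{-\beta/(1+\beta)}\le\epsilon_g(t)\le C\Lambda^2K^{\beta\gamma}\,t^{-\beta/(1+\beta)},$$
where only the lower bound needs $N\ge K^\theta$. For $t\ge T_*$, monotonicity gives $\epsilon_g(t)\le C\Lambda^2K^{-\beta+4\beta\gamma}$. This proves (a) and (b). Part (c) is the displacement bound of Proposition 4 at the largest scale. ∎

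### E.2 Proof of Corollary 4

Work on the events of Section E.1, with $\varepsilon/2$ in place of $\varepsilon$ and with $T=T_*$. By Markov's inequality we may also assume that $\|r_0\|\le\Lambda$ and $\mathbb E_\xi[\zeta^2|\xi|^2]\le K$. Since $|\sigma_J|\le\sqrt K$, the stochastic gradient then has second moment at most $CK$ at every $J$.

The first three derivatives of the map $J\mapsto\sigma_J\in\mathcal H$ have norm at most $C$. So within distance 1 of the flow, the first three derivatives of $\epsilon_g$ have norm at most $C\Lambda$.

The Hessian of $\epsilon_g$ is a positive semidefinite matrix plus the block-diagonal matrix with blocks $K^{-1/2}\nabla^2F_r(J_i)$. By Proposition 4, along the flow it is bounded below by $-\Lambda^3\kappa/(1+t)$.

Let $U_p$ be the difference between the $p$th SGD iterate and $J(\eta p)$. Stop the process when $|U_p|$ first exceeds $1/(KT)$. One step of the flow differs from an exact gradient step by $O(\Lambda^2\eta^2)$. Before stopping, therefore,
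$$\mathbb E\big[|U_{p+1}|^2\mid U_p\big]\le\Big(1+\frac{2\eta\Lambda^3\kappa}{1+\eta p}+\frac{C\eta\Lambda}{KT}\Big)|U_p|^2+CK\eta^2 .$$
The product of the prefactors over $p\le T/\eta$ is bounded. Hence the stopped process has second moment at most $CK\eta T$. The probability of stopping by time $T$ is then at most $CK^3T^3\eta\le C/K$.

If no stopping occurs, the residuals of SGD and of the flow differ in $\mathcal H$ by at most $C/(KT)$ up to time $T$. This is negligible compared with $K^{-\varepsilon/4}t^{-\beta/(2+2\beta)}$ for all $t\le T$. Both bounds of Theorem 1 therefore carry over. ∎
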